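# Best Policy Identification with Linear Action Values: Superlinear Dimension Dependency without Resets

Claude

*Autonomous unpublished manuscript*

## Abstract

In a $d$-dimensional linear bandit with polynomially many arms, a near-best arm can be found with a number of samples nearly linear in $d$. We show that this fails once a second decision follows the first, even if the action values of every policy are exactly linear. Consider horizon two, polynomially many actions, polynomially bounded parameters, features revealed when a state is visited, and no resets. The sample complexity at constant accuracy is then $\widetilde\Theta(d^{3/2})$. With a constant gap at the second step, the complexity at accuracy $\epsilon$ is $\widetilde\Theta(d/\epsilon^2+d^{3/2}/\epsilon)$, and this rate also holds under linear Bellman completeness. At horizon two, either resets or linear transitions reduce the complexity to $\widetilde O(d/\epsilon^2)$. When all features are known in advance and parameter norms are at most $\sqrt d$, we prove a lower bound of $\Omega(d^{5/4}/\log d)$ at horizon two. In that model we also show that, without resets, no bound of the form $d\cdot\mathrm{poly}(N,H,\log d)$ holds for $N$ actions and general horizon $H$.

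## 1. Introduction

Linear structure is useful in exploration because it replaces the number of alternatives by the number of features. Tao et al. (2018) established a strong form of this principle for best arm identification. Earlier bounds contained an additive $d^2$ term (Soare et al., 2014), and a randomized estimator removed it. Their estimator finds an $\epsilon$-best arm among $N$ arms with bounded rewards from

$$O\!\left(\frac{d}{\epsilon^2}\ln\frac N\delta\right)\tag{1}$$

samples.

In this paper, we ask whether linear dimension dependency survives when decisions come in sequence. A typical example is choosing an advertising campaign, observing the user it attracts, and then choosing an offer. We assume that every decision is an exact linear bandit once the rules for later decisions are fixed. We find that a superlinear term returns and that no estimator can remove it.

**Problem formulation.** We consider a finite episodic Markov decision process (MDP) with horizon $H$, a fixed initial state, at most $N$ actions per state, and rewards in $[-1,1]$. States at different steps are distinct. Each state-action pair has a feature $\phi(s,a)\in\mathbb R^d$ with $\|\phi(s,a)\|_2\le1$.

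The MDP has *linear action values* (also called linear $q^\pi$-realizability) with norm bound $L\ge1$ if, for every Markov policy $\pi$ and step $h$, there is $\theta_h^\pi$ with $\|\theta^\pi_h\|_2\le L$ and

$$Q^\pi(s,a)=\phi(s,a)^{\mathrm T}\theta_h^\pi\quad\text{for all pairs }(s,a)\text{ at step }h.$$

The learner plays at most $n$ episodes and must return an $\epsilon$-optimal policy with probability at least $1-\delta$. All lower bounds use $\delta=1/3$.

Features are *revealed* if the learner sees $\phi(s,\cdot)$ only on visiting $s$, as in a contextual bandit. They are *known* if the state space and the whole map $\phi$ are given in advance. A learner with *resets* may return to any visited state, and each reset counts as an episode. There are no resets unless we say so.

**Previous results.** Polynomial sample complexity under linear action values is known with a generative model (Lattimore et al., 2020), with resets (Yin et al., 2022; Weisz et al., 2022), and without resets (Weisz et al., 2023). These bounds are at least quadratic in $d$. Quadratic lower bounds, such as that of Wagenmaker et al. (2022), embed a linear bandit with exponentially or infinitely many arms, so they are consistent with (1). We know of no earlier superlinear lower bound in our model with polynomially many actions and bounded horizon.

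**Our contribution and techniques.** We determine the dimension dependency for horizon two with revealed features and with $N,L$ polynomial in $d$. At any constant accuracy $\epsilon\le 1/4$ it is $\widetilde\Theta(d^{3/2})$. If every suboptimal second-step action is suboptimal by a constant, the sample complexity for all $\epsilon\le1/4$ is

$$\widetilde\Theta\!\left(\frac d{\epsilon^2}+\frac{d^{3/2}}{\epsilon}\right).\tag{2}$$

With this gap, (2) also holds under linear Bellman completeness (Corollary 16).

At horizon two, $\widetilde O(d/\epsilon^2)$ episodes suffice with resets (Theorem 17), and also in linear MDPs (Proposition 18). Thus resets give a polynomial advantage under linear action values, and this model is polynomially harder than linear MDPs.

Linear dependency also fails for known features with $L=\sqrt d$:

- At horizon two, $\Omega(d^{5/4}/\log d)$ episodes are needed with $N\le d^2$ actions (Theorem 10).
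- For every $\ell$ there is a horizon, depending only on $\ell$, at which $\Omega(d(N/2)^\ell)$ episodes are needed, where $d$ is a fixed power of $N$ (Theorem 11). So even a polynomial price in $N$ and $H$ cannot restore linear dependency.

The lower bounds exploit states at which the action does not matter, because transitions into them need not be linear. One hidden arm usually leads to valuable states. Linearity forces the other arms to lead there too, with probabilities of order $1/\sqrt d$ that would expose the hidden arm. We fill up these probabilities with worthless states that look like the valuable ones. Telling the two kinds apart takes about $d$ sightings, and each sighting costs about $\sqrt d$ episodes.

### 1.1. Related Work

**Relation to linear bandits.** Bounds for a single decision have been refined by Fiez et al. (2019), Katz-Samuels et al. (2020), and Maiti et al. (2026). Jin (2026) shows that action sets chosen by an adaptive adversary can raise the dimension exponent of contextual bandit regret. Our instances are stationary and have no adversary.

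**Relation to linear MDPs.** Weisz et al. (2023) identified states with nearly equal action values as the difference between linear action values and linear MDPs (Jin et al., 2020). We start from their observation and measure its statistical price. A separation between learning with and without revisiting states is known when only the optimal action values are linear and there is a gap (Wang et al., 2021; Li et al., 2021).

**Sources of our tools.** Nearly orthogonal features underlie the misspecification lower bounds of Du et al. (2020) and Lattimore et al. (2020). We use the polynomial designs of Nisan & Wigderson (1994). Hiding a planted assignment in a tree-like graph is familiar from community detection (Mossel et al., 2015). Our covering routine follows the reward-blind exploration of Zanette et al. (2021), and Proposition 3 is the classical exchange argument (Fedorov, 1972).

## 2. Preliminaries

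We write $\|x\|_A^2=x^{\mathrm T}Ax$. For $H=2$, we call the first-step actions *arms* and identify them with their features $x\in\mathcal X$. Second-step states are *contexts*. Arm $x$ has mean reward $r(x)$ and produces a context with law $P_x$, whose expectation we denote by $\mathrm E_x$. Second-step mean rewards are $\phi(s,a)^{\mathrm T}\theta$ with $\|\theta\|_2\le L$.

**Definition 1.** *A two-step problem has* gap $\gamma\ge0$ *if, in every context, each action is either optimal or suboptimal by at least $\gamma$. It is* Bellman complete *if $r(x)+\mathrm E_x\max_a\phi(s,a)^{\mathrm T}v$ is linear in $x$ for every $v\in\mathbb R^d$. It is a* linear MDP *if $r(x)$ and $\mathrm E_xf(s)$ are linear in $x$ for every function $f$.*

For a finite set $\mathcal X$, let $\lambda^*$ be its $G$-optimal design (Kiefer & Wolfowitz, 1960). Put $K(x,z)=x^{\mathrm T}(\mathrm E_{z'\sim\lambda^*}z'z'^{\mathrm T})^{-1}z$, inverting on the span of $\mathcal X$. For all $x,z\in\mathcal X$ and every linear $F$,

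$$|K(x,z)|\le d,\qquad \mathrm E_{z\sim\lambda^*}K(x,z)^2\le d,\qquad \mathrm E_{z\sim\lambda^*}[K(x,z)F(z)]=F(x).\tag{3}$$

Bernstein's inequality and (3) give the following form of the estimator of Tao et al. (2018).

**Proposition 2.** *Let $(z_i,y_i)_{i\le n}$ be i.i.d., with $z_i\sim\lambda^*$, $|y_i|\le2$, and $\mathrm E[y_i\mid z_i]=F(z_i)$ for a linear $F$. If $\epsilon\le1$, $\iota>0$ and $n\ge11d\iota/\epsilon^2$, then each $x\in\mathcal X$ satisfies $|\frac1n\sum_iK(x,z_i)y_i-F(x)|\le\epsilon$ with probability at least $1-2e^{-\iota}$.*

**Proposition 3 (Core arms).** *There are arms $x_1,\dots,x_m$, with $m\le2d$ and repetitions allowed, such that every arm equals $\sum_ic_ix_i$ for some $c$ with $\|c\|_2\le1$.*

*Proof.* We may assume that $\mathcal X$ spans $\mathbb R^d$. Choose $2d$ arms maximizing $\det G$, where $G=\sum_ix_ix_i^{\mathrm T}$. Replacing $x_i$ by $x$ multiplies the determinant by at least $(1+\|x\|^2_{G^{-1}})(1-\|x_i\|^2_{G^{-1}})$, so this product is at most one. Summing over $i$ gives $(1+\|x\|^2_{G^{-1}})d\le2d$. Take $c_i=x^{\mathrm T}G^{-1}x_i$, so that $\|c\|_2=\|x\|_{G^{-1}}\le1$. □

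**Proposition 4 (Nearly orthogonal arms).** *For large $d$, there are $N\in[d^2/16,d^2]$ unit vectors in $\mathbb R^d$ and a number $u\in[3/\sqrt d,6/\sqrt d]$ such that distinct vectors have inner products in $[0,u]$. Constant functions on these vectors are linear.*

*Proof.* Take a prime $q\in[\sqrt d/2,\sqrt d]$. For each polynomial of degree at most three over $\mathbb F_q$, take the indicator vector of its graph, divided by $\sqrt q$. Two graphs share at most three points, so $u=3/q$ works. Every vector has coordinate sum $\sqrt q$. □

In the lower bounds we put $D=\lfloor(d-1)/2\rfloor$, $T_0=\lfloor D/12\rfloor$ and $k_0=\lceil\log_2(100D)\rceil$. An *edge* is a pair $(i,j)$ with $1\le i\le D<j\le2D$. A repeated edge counts as a cycle.

**Proposition 5 (Sparse random graphs).** *Draw $T\le T_0$ independent uniform edges.*

*(a) They contain a cycle with probability at most $0.01$.*

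*(b) Some component has $k_0$ or more edges with probability at most $0.01$.*

*(c) Two specified draws lie in the same component with probability at most $3/D$.*

*Proof.* The expected number of cycles is at most $\sum_{l\ge1}(T/D)^{2l}\le1/143$, which gives (a). A fresh edge meets a given edge with probability at most $2/D$. A union bound over trees of intersecting edges bounds the probability in (b) by
$$\binom T{k_0}k_0^{k_0-2}(2/D)^{k_0-1}\le D(2eT/D)^{k_0}\le D2^{-k_0}.$$
A union bound over paths bounds the probability in (c) by $\sum_{l\ge0}T^l(2/D)^{l+1}\le3/D$. □

## 3. Main Theorems on the Lower Bound

We always draw the instance at random, so we may assume that the learner is deterministic. Its *transcript* lists all states, actions and rewards that it sees. The symbol $\bot$ denotes a state with zero features and no further reward. Rewards occur only at the last step, where they are $\pm1$-valued outside $\bot$.

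**Theorem 6.** *There is $c>0$ such that the following holds for all large $d$ and all $\epsilon\le1/4$. With revealed features, more than $cd^{3/2}/\epsilon$ episodes are needed on a family of two-step problems with $N\le d^2$, $L\le2d^5$ and gap $2$. Every problem in the family has linear action values and is Bellman complete.*

### 3.1. The New Construction

Use the arms of Proposition 4. Draw a uniform arm $x^*$ and, independently, a uniform *key* $w\in\{1,\dots,W\}^{2D}$, where $W=d^2$.

A context other than $\bot$ is a tuple $s=(i,j,y,\rho)$, consisting of an edge, an integer $y$, and a scale $\rho\in\{1,1/u\}$. It has two actions $a=\pm1$. With $R=4W/u$, define

$$\phi(s,a)=\frac{a\rho}{R}(ye_0-e_i-e_j),\qquad \theta=R\Big(e_0+\sum_{v=1}^{2D}w_ve_v\Big).$$

The mean reward is $a\rho\,g(s)$, where $g(s)=y-w_i-w_j$. The state space contains three kinds of contexts besides $\bot$:

- *live* contexts have $\rho=1$ and $g=\pm1$;
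- *dormant* contexts have $\rho=1$ and $g=0$;
- *scaled* contexts have $\rho=1/u$ and $g=0$.

Then $\|\phi\|_2\le1$, $\|\theta\|_2\le RW\sqrt d\le2d^5$, and the gap is $2$.

Write $p(x)=x^{\mathrm T}x^*$. An arm selects a kind with the probabilities below and then produces a uniform context of that kind. The remaining probability goes to $\bot$.

| Arm | Live | Dormant | Scaled |
|---|---|---|---|
| $x\ne x^*$ | $p(x)/2$ | $(u-p(x))/2$ | $u/2$ |
| $x^*$ | $1/2$ | $u/2$ | $0$ |

Only live contexts have nonzero mean rewards. If $v^\pi$ is the average reward of $\pi$ on them, then $Q^\pi(x)=v^\pi p(x)/2$ for every arm. So action values are linear.

For Bellman completeness, fix $v\in\mathbb R^d$. Let $\mu_1$ and $\mu_0$ be the averages of $\max_a\phi(s,a)^{\mathrm T}v$ over live and dormant contexts. The average over scaled contexts is $\mu_0/u$. Both rows of the table therefore give

$$\mathrm E_x\max_a\phi(s,a)^{\mathrm T}v=\tfrac12\big[p(x)\mu_1+(1+u-p(x))\mu_0\big],$$

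which is linear in $x$ by Proposition 4.

### 3.2. The Key Lemma

Let $\Pr_{x^*}$ be the law of the transcript, averaged over the key. Let $\Pr_0$ be the *reference experiment* in which every arm produces a dormant context with probability $u/2$, a scaled context with probability $u/2$, and $\bot$ otherwise. It also uses a uniform key, and it does not depend on $x^*$.

Call a key *central* if $T_0<w_v\le W-T_0$ for all $v$.

**Lemma 7.** *Let $\tau$ be a transcript in which $x^*$ is never pulled and the observed edges form a forest with at most $T_0$ edges. Then*
$$\Pr\nolimits_{x^*}[\tau]\ge\Pr\nolimits_0[\tau\text{ and the key is central}].$$

*Proof.* Fix a key, and consider an episode with arm $x$, a context of scale one, action $a$ and reward $r$. In the reference and true experiments, respectively, it contributes the factors

$$\frac u{4D^2}\mathbf 1\{g=0\}\qquad\text{and}\qquad\frac u{4D^2}\Big[\Big(1-\frac{p(x)}u\Big)\mathbf 1\{g=0\}+\frac{p(x)}u\mathbf 1\{g=ar\}\Big].$$

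A scaled context contributes the first factor in both experiments, and $\bot$ contributes $1-u$ in both.

For a vector $\bar g\in\{-1,0,1\}^T$ indexed by the observed edges, let $\mathcal W(\bar g)$ be the set of keys with $y_e-w_i-w_j=\bar g_e$ for every observed edge $e=(i,j)$. Multiply the factors and expand. Up to a common constant, $\Pr_{x^*}[\tau]$ is a convex combination of the numbers $|\mathcal W(\bar g)|$, while the right side of the lemma is the number of central keys in $\mathcal W(0)$.

Fix $\bar g$. Since the graph is a forest, we can solve $z_i+z_j=\bar g_e$ along each tree, starting from zero at a root. Put $z_v=0$ elsewhere. This gives an integer vector with $\|z\|_\infty\le T_0$. The map $w\mapsto w-z$ injects the central keys of $\mathcal W(0)$ into $\mathcal W(\bar g)$. □

*Proof of Theorem 6.* Say that a policy *finds* $x^*$ if it pulls $x^*$ with probability at least $1/4$. A policy finds at most four arms.

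First allow $n\le c'd^{3/2}$ episodes, for a small constant $c'$. Run the reference experiment and draw $x^*$ independently. Consider four bad events.

- More than $T_0$ edges appear. The expected number is $nu\le6c'd$, so this has probability at most $0.01$.
- The first $T_0$ edges contain a cycle. They are independent and uniform, so this has probability at most $0.01$.
- The key is not central. This has probability at most $4DT_0/W\le1/12$.
- The learner pulls $x^*$, or its output finds $x^*$. This has probability at most $(n+4)/N=o(1)$.

With probability at least $0.8$, none occurs. Summing Lemma 7 over transcripts and averaging over $x^*$ shows that, in the true experiment, the output fails to find $x^*$ with probability at least $0.8$.

Now thin the instance by replacing its context with $\bot$ with probability $1-4\epsilon$. Both linearity properties are preserved. The optimal value becomes $2\epsilon$, and a policy that does not find $x^*$ has value at most $2\epsilon(1/4+u)<\epsilon$.

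We can simulate $n$ thinned episodes using $\mathrm{Binomial}(n,4\epsilon)$ original episodes. This number exceeds $400\epsilon n$ with probability at most $0.01$. Hence a learner with $n\le c'd^{3/2}/(400\epsilon)$ fails with probability at least $0.79$. □

**Remark 8.** In the unthinned instance, with probability at least $0.8$ the learner does not pull $x^*$ in its first $c'd^{3/2}$ episodes. This also excludes a regret bound of $\widetilde O(\sqrt{dn}+d)$ over $n$ episodes in this model.

### 3.3. Bounds for Known Features

The state space above depends on the key. We now replace it by a fixed one.

A *sign context* is a tuple $s=(i,j,\sigma,\sigma')$ of an edge and two signs. Its actions $a=\pm1$ have features $a(\sigma e_i+\sigma'e_j)/2$. The parameter $\theta$ is uniform on $\{\pm1\}^{2D}$. The context is *live* if $\theta_i\theta_j=\sigma\sigma'$, and then the reward is $a\sigma\theta_i$. Otherwise it is *dormant*, and the reward is a fair coin. A uniform context of either kind consists of a uniform edge and one of two equally likely sign patterns.

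**Lemma 9.** *Fix a forest with $T$ edges, an action for each edge, and the set $S$ of edges that carry live contexts. Averaged over $\theta$, the probability of any given signs and rewards is $8^{-T}\prod_CR_C$, where the product is over components. The factor $R_C$ depends only on the data in $C$ and on $S\cap C$. It equals $1$ if $|S\cap C|\le1$, and lies in $[0,2^{|S\cap C|-1}]$ otherwise.*

*Proof.* Given $\theta$, a dormant edge contributes $\frac14\mathbf 1\{\theta_i\theta_j=-\sigma\sigma'\}$. A live edge contributes $\frac12\mathbf 1\{\theta_i\theta_j=\sigma\sigma'\}\mathbf 1\{\theta_i=a\sigma r\}$.

On a tree with $k$ edges, the constraints on the products $\theta_i\theta_j$ hold with probability $2^{-k}$ and leave two opposite assignments. If $m$ edges are live, the remaining constraints then hold with probability $1$ for $m=0$, with probability $1/2$ for $m=1$, and with probability $0$ or $1/2$ for $m\ge2$. The factor $R_C$ is $2^m$ times this probability. □

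**Theorem 10.** *There is $c>0$ such that, for all large $d$, finding a $1/4$-optimal policy needs more than $cd^{5/4}/\ln d$ episodes on a family of two-step problems with known features, linear action values, $N\le d^2$ and $L=\sqrt d$.*

*Proof.* Keep the arms and $p(x)$ from Section 3.1. Put $\beta=1/(5k_0d^{1/4})$ and $\nu=u/\beta\le1$. Arm $x^*$ always produces a uniform live sign context. Any other arm produces a uniform live context with probability $p(x)$, a uniform dormant context with probability $\nu-p(x)$, and $\bot$ otherwise. Then $Q^\pi(x)=v^\pi p(x)$ is linear, and a $1/4$-optimal policy must find $x^*$.

In the reference experiment, every arm produces an edge with probability $\nu$, and all signs and rewards are fair coins.

Stop both experiments when $x^*$ is selected. Also stop, before showing its signs, when a new edge would create a cycle, a component with $k_0$ or more edges, or more than $T_0$ edges in total. Until then, the occurrence and endpoints of edges have the same law in both experiments.

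By Lemma 9, the likelihood ratio of the stopped transcript is $Z=\prod_C\bar R_C$. Here $\bar R_C$ averages $R_C$ over a set $S$ that contains each edge independently with probability $p(x)/\nu\le\beta$, where $x$ is the arm that produced it. Thus

$$|\bar R_C-1|\le\sum_{m\ge2}\binom{k_0}m(2\beta)^m\le(2\beta k_0)^2=:\kappa=\frac{4}{25\sqrt d}.$$

A new edge merges two components, possibly without edges. It therefore multiplies $Z$ by a number in $[1-4\kappa,1+4\kappa]$. In the reference experiment this multiplier has conditional mean one. Consequently

$$\mathrm E_0Z^2\le(1+16\kappa^2)^{T_0}\le1.02,$$

and the stopped experiments are within total variation distance $\frac12\sqrt{0.02}<0.1$.

If $n\le cd^{5/4}/\ln d$ and $c$ is small, then $n\nu\le T_0/100$. By Proposition 5, the reference experiment is stopped or finds an independent uniform $x^*$ with probability at most $0.03+(n+4)/N$. So the learner fails in the true experiment with probability at least $0.8$. □

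### 3.4. Bounds for a Small Number of Actions

The preceding proofs use more arms than the learner can try. With a longer horizon, the learner may try every action and still fail.

**Theorem 11.** *For every integer $\ell\ge1$ there is a horizon $H$ with the following property. For every $N\ge8$ and $d=N^{(5\ell+13)2^{\ell+1}}$, finding a $1/4$-optimal policy needs more than $10^{-4}d(N/2)^\ell$ episodes on a family of problems with at most $N$ actions, known features, linear action values and $L=\sqrt d$. In particular, $d(NH\ln d)^C$ episodes do not suffice for any constant $C$.*

The construction has $\ell$ levels. An optimal policy passes each of them surely, but the learner passes each with probability only $2/N$. Appendix A contains the proof.

## 4. Algorithms

Throughout this section $H=2$, features are revealed, and $\epsilon,\delta\in(0,1)$. Put $\iota=C_0\ln(2NdL/(\epsilon\delta))$ for a sufficiently large absolute constant $C_0$. The exceptional events below have total probability $\mathrm{poly}(N,d,1/\epsilon,\iota)\,e^{-\iota}\le\delta$.

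### 4.1. The Covering Procedure

For a positive definite matrix $\Lambda$, define the *uncertainty* of a context by
$$U_\Lambda(s)=\min\big\{1,\max_a\|\phi(s,a)\|^2_{\Lambda^{-1}}\big\}.$$
Algorithm 1 makes the expected uncertainty small under each of several arm distributions.

> **Algorithm 1** COVER$(\mu_1,\dots,\mu_m;\eta)$
>
> **Input:** Distributions $\mu_1,\dots,\mu_m$ over arms and a target $\eta$.
>
> 1. Set $\Lambda\leftarrow I/L^2$ and $b\leftarrow\lceil4\iota/\eta\rceil$.
> 2. For $i=1,\dots,m$, play blocks of $b$ episodes until a block *passes*.
>    - In each episode, pull an arm from $\mu_i$, observe $s$, and record $U_\Lambda(s)$. Play the action maximizing $\|\phi(s,a)\|_{\Lambda^{-1}}$, with feature $\phi_t$ and reward $r_t$. Add $\phi_t\phi_t^{\mathrm T}$ to $\Lambda$.
>    - A block passes if its recorded values sum to at most $\iota$.
> 3. Set $\widehat\theta\leftarrow\Lambda^{-1}\sum_tr_t\phi_t$.
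>
> **Output:** The rule $\widehat\pi$ that is greedy for $\widehat\theta$, with ties going to the lexicographically largest feature.

Let $U$ be the final uncertainty, and let $\Delta(s)\in[0,2]$ be the suboptimality of $\widehat\pi(s)$ in context $s$.

**Lemma 12.** *Let $m\le2d+\iota$ and $\epsilon^2/(10^4\iota\sqrt d)\le\eta\le1$. The distributions $\mu_i$ may be chosen during the run, provided that the choice does not use second-step rewards. Then COVER uses at most $(m+d)b$ episodes. With probability at least $1-\delta/2$:*

*(i) $\mathrm E_{x\sim\mu_i}\mathrm E_xU(s)\le\eta$ for every $i$;*

*(ii) $P_x\big[\Delta(s)>4\sqrt{\iota U(s)}\big]\le\eta$ for every arm $x$.*

*Proof.* Let $U_t$ be the value recorded in episode $t$. The elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11) gives $\sum_{t\le n}U_t\le2d\ln(1+nL^2/d)$. For $n\le(m+d)b$ this is at most $d\iota$, by the choice of $C_0$. Hence fewer than $d$ of the first $m+d$ blocks fail, which proves the bound on episodes.

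Since $U_t\in[0,1]$, we have $\mathrm E[e^{-U_t}\mid\text{past}]\le\exp(-\frac12\mathrm E[U_t\mid\text{past}])$. By Markov's inequality, each block satisfies
$$\sum_t\mathrm E[U_t\mid\text{past}]\le2\sum_tU_t+2\iota$$
except with probability $e^{-\iota}$. Uncertainty only decreases, so in a block for $\mu_i$ the left side is at least $b\,\mathrm E_{x\sim\mu_i}\mathrm E_xU$. In a passing block the right side is at most $4\iota$. This proves (i).

For (ii), condition on all selected features. Their selection does not use second-step rewards, so the reward noises remain independent and $1$-subgaussian. The regularization bias in direction $\phi$ is at most $\|\phi\|_{\Lambda^{-1}}$. Each fixed $\phi$ therefore satisfies
$$|\phi^{\mathrm T}(\widehat\theta-\theta)|\le(1+\sqrt{2\iota})\|\phi\|_{\Lambda^{-1}}\le2\sqrt\iota\,\|\phi\|_{\Lambda^{-1}}$$
except with probability $2e^{-\iota}$. If this holds for all actions at $s$, then $\Delta(s)\le4\sqrt{\iota U(s)}$. The expected $P_x$-measure of the other contexts is at most $2Ne^{-\iota}$. Markov's inequality and a union bound over arms give (ii). □

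### 4.2. Algorithm without Resets

We cover only the core arms, but do so $\sqrt d$ times more accurately than we ultimately need. Linearity transfers the guarantee to all other arms.

> **Algorithm 2** TWOSTEP$(\epsilon,\delta,\gamma)$
>
> **Input:** Accuracy $\epsilon$, confidence $\delta$, and a gap $\gamma\in[0,2]$. The value $\gamma=0$ is always valid.
>
> 1. Set $\Gamma\leftarrow\max\{\epsilon/4,\gamma\}$ and $\eta\leftarrow\epsilon\Gamma/(80\iota\sqrt{2d})$.
> 2. Obtain $\widehat\pi$ by running COVER on the core arms of Proposition 3.
> 3. Using fresh episodes and Proposition 2, estimate $Q^{\widehat\pi}(x)$ within $\epsilon/4$ for all arms.
>
> **Output:** The arm with the largest estimate, followed by $\widehat\pi$.

**Theorem 13.** *On a two-step problem with linear action values and gap $\gamma$, Algorithm 2 returns an $\epsilon$-optimal policy with probability at least $1-\delta$, using*
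$$O\!\left(\frac{d\iota}{\epsilon^2}+\frac{d^{3/2}\iota^2}{\epsilon\max\{\epsilon,\gamma\}}\right)$$
*episodes. If $\gamma\ge\epsilon$, the same holds with Bellman completeness in place of linear action values.*

*Proof.* Define $F(x)=\mathrm E_x[\Delta(s)\mathbf 1\{\Delta(s)\ge\Gamma\}]$. We use two claims, proved below.

**Claim 14.** *Under either assumption, $F$ and $Q^{\widehat\pi}$ are linear functions of the arm.*

**Claim 15.** *On the event of Lemma 12, every core arm satisfies $0\le F(x_i)\le\epsilon/(4\sqrt{2d})$.*

Write an arbitrary arm as $x=\sum_ic_ix_i$ with $\|c\|_2\le1$. The claims give
$$F(x)=\sum_ic_iF(x_i)\le\epsilon/4.$$
Losses smaller than $\Gamma$ contribute at most $\epsilon/4$, because they vanish when $\Gamma=\gamma$. Thus $Q^*(x)-Q^{\widehat\pi}(x)\le\epsilon/2$ for every arm. Step 3 loses at most a further $\epsilon/2$. The episode count follows from Lemma 12 and Proposition 2. □

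*Proof of Claim 14.* Under linear action values, let $\pi'$ act optimally where $\Delta(s)\ge\Gamma$ and agree with $\widehat\pi$ elsewhere. Then $F=Q^{\pi'}-Q^{\widehat\pi}$.

Under Bellman completeness, the choices $v=0$ and $v=\theta$ show that $r$ and $Q^*$ are linear. There are finitely many contexts and ties are broken lexicographically. So $\widehat\pi$ is greedy for every $v$ in some nonempty open set, obtained by slightly perturbing $\widehat\theta$. The function $x\mapsto\mathrm E_x\phi(s,\widehat\pi(s))^{\mathrm T}v$ is linear for all these $v$, and hence for all $v$. Taking $v=\theta$ shows that $Q^{\widehat\pi}$ is linear. Finally, $\Gamma=\gamma$ gives $F=Q^*-Q^{\widehat\pi}$. □

*Proof of Claim 15.* Lemma 12 gives $\mathrm E_{x_i}\Delta^2\le16\iota\eta+4\eta\le20\iota\eta$. Moreover, $F(x_i)\le\mathrm E_{x_i}\Delta^2/\Gamma$. □

**Corollary 16.** *Consider two-step problems with revealed features, $d^2\le N\le d^{O(1)}$, $2d^5\le L\le d^{O(1)}$, $\epsilon\le1/4$ and $\delta=1/3$.*

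*(a) Under linear action values, the sample complexity for each fixed $\epsilon$ is $\widetilde\Theta(d^{3/2})$.*

*(b) With a fixed gap $\gamma\in(0,2]$, it is $\widetilde\Theta(d/\epsilon^2+d^{3/2}/\epsilon)$ under either linear action values or Bellman completeness.*

*Proof.* Combine Theorems 6 and 13, running the algorithm at accuracy $\min\{\epsilon,\gamma\}$ in (b). For the lower bound $\Omega(d/\epsilon^2)$, use a trivial second step and $d$ orthogonal arms with $\pm1$ rewards. One uniformly chosen arm has mean $2\epsilon$ and the others have mean zero. An $\epsilon$-optimal policy gives that arm weight at least $1/2$. By Pinsker's inequality, the learner achieves this with probability at most $2/d+O(\epsilon\sqrt{n/d})$. □

### 4.3. Algorithms with Linear Dimension Dependency

Resets remove the superlinear term, and so do linear transitions.

**Theorem 17.** *With resets, $O(d\iota^2/\epsilon^2)$ episodes suffice to find an $\epsilon$-optimal policy with probability at least $1-\delta$ in every two-step problem with linear action values.*

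**Proposition 18.** *Without resets, $O(d\iota^3/\epsilon^2)$ episodes suffice for the same guarantee in every two-step linear MDP.*

The proofs are in Appendices B and C. Theorem 17 rests on a further property of the randomized estimator. Its weights $K(x,z)$ have both signs, but their conditional mean is nonnegative at every context where the action matters. Errors made at the second step therefore escape the $\sqrt d$ amplification.

## 5. Conclusion

Linear dimension dependency does not extend from linear bandits to sequential problems with linear action values and no resets. At horizon two with revealed features, the exponent at constant accuracy is exactly $3/2$, and resets lower it to one.

Our upper bounds cover only horizon two, and we do not know whether the exponent $3/2$ is attainable at every horizon. For known features with $L=\sqrt d$, we place the two-step exponent between $5/4$ and $3/2$. Without a gap, our bounds on the superlinear term are $d^{3/2}/\epsilon$ and $d^{3/2}/\epsilon^2$, so its dependence on $\epsilon$ also remains open.

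## Appendix A. Proof of Theorem 11

**Parameters.** Put $\alpha=2/N$, $k=N^{\ell+4}$ and $B=N^{5\ell+13}$, so that $d=B^{2^{\ell+1}}$. Define $b_1=1$, $b_{j+1}=Bb_j^2$ and $D_j=b_{j+1}/N$. Then $b_{\ell+1}=\sqrt d/B$.

**States and features.** An episode first descends a deterministic $N$-ary tree with $d$ leaves. At each step of the tree, state-action pairs have distinct standard basis vectors as features. The episode then passes through levels $1,\dots,\ell+1$. The horizon $H=\log_Nd+\ell+1$ depends only on $\ell$.

At level $j$, partition the leaves into consecutive *clusters* of size $b_j$. Each cluster $C$ at level $j\le\ell$ lies in a *parent* $C^+$ at level $j+1$. Every state other than $\bot$ is labeled by the cluster containing the chosen leaf.

A state at level $j\le\ell$ also contains one *clause* per action. A clause is a list of $k$ *literals* $(i,t)\in[D_j]\times[N]$, where $i$ is the literal's *variable*. The feature of an action is the average of the basis vectors $e_{(C^+,i,t)}$ over its clause. There are $(d/b_{j+1})D_jN=d$ such basis vectors.

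A state at level $\ell+1$ contains a sign context from Section 3.3. Its features and rewards do not depend on the cluster.

**Hidden data.** Independently draw a uniform leaf $\xi$, uniform keys $w_j\in[N]^{D_j}$ for $j\le\ell$, and the parameter $\theta$ of the sign contexts. Clusters containing $\xi$ are *special*. A literal $(i,t)$ at level $j$ is *true* if $w_j(i)=t$. Let $f(s,a)$ be the fraction of true literals in the clause of action $a$.

At levels $j\le\ell$ we use three distributions on states. In each, all variables are independent and uniform.

- In a *plain* state, all second entries $t$ are independent and uniform.
- In a *dormant* state, they are independent and uniform subject to every literal being false.
- In a *live* state, a uniformly chosen *correct* action has only true literals, and the other clauses are drawn as in a dormant state.

The last two terms apply only within the special cluster. At level $\ell+1$, live and dormant have their meaning from Section 3.3, and a plain state is a uniform dormant one.

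**Transitions.** Leaf $\xi$ leads to a live state, and every other leaf to a plain state. From a state $s$ in cluster $C$ at level $j\le\ell$, action $a$ has the following effect.

- If $C^+$ is not special, it leads to a plain state in $C^+$ with probability $\alpha$.
- If $C^+$ is special, it leads to a live state in $C^+$ with probability $f(s,a)$, and to a dormant one with probability $\max\{\varsigma-f(s,a),0\}$. Here $\varsigma=1/(N-1)$ if $s$ is live, and $\varsigma=\alpha$ otherwise.

The remaining probability goes to $\bot$. We say that the episode *survives* the level if it avoids $\bot$.

**Values.** Dormant states lead only to dormant states or $\bot$, so they have value zero under every policy. If $C^+$ is special, $Q^\pi(s,a)$ is therefore $f(s,a)$ times the average value of the next live states. Otherwise it depends only on $C^+$. Both expressions are linear in the features, with coefficients in $[-1,1]$. The tree and the last level are linear as well, so $L=\sqrt d$ is valid.

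Leaf $\xi$ has optimal value one. An episode from another leaf can reach a special cluster only through a plain state. For each clause of a plain state, the multiplicative Chernoff bound gives

$$\Pr[f>\alpha]\le e^{-k/(3N)}\le d^{-2}.\tag{4}$$

The second inequality holds because $N^{\ell+3}/3\ge2^{\ell+2}(5\ell+13)\ln N$ for $N\ge8$. Every other leaf thus has optimal value at most $\alpha+Nd^{-2}\le1/2$. A $1/4$-optimal policy must choose $\xi$ with probability at least $1/2$.

**Comparison with a reference experiment.** Let $n\le10^{-4}d(N/2)^\ell$. Define the *capped* experiment by replacing $f$ with $\min\{f,\alpha\}$ in transitions from non-special clusters. By (4), it is within total variation distance $n\ell Nd^{-2}\le0.01$ of the true experiment.

In the *reference* experiment, all literals are uniform, each level $j\le\ell$ is survived with probability $\alpha$, and the final edge, signs and reward are uniform. This experiment does not depend on $\xi$.

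Call a transcript *good for $\xi$* if:

1. at each level $j\le\ell$, all literals seen in the special cluster have distinct variables;
2. the final edges form a forest, and no component contains two edges seen in the special cluster.

We claim that a good transcript has the same probability in the capped and reference experiments. Fix the transcript, including its actions. We show the following by backward induction on $j$. Assign the types live and dormant arbitrarily to the episodes that enter the special cluster at level $j$. Then the observations from level $j$ onward, averaged over the hidden parameters of those levels, have their reference probability.

For $j=\ell+1$, this is Lemma 9 with condition 2. For $j\le\ell$, the induction hypothesis lets us sum out the types at level $j+1$. Only the states and survival indicators at level $j$ remain.

In non-special clusters these have the reference law for every key. In the special cluster, condition on the correct actions of the live states. By condition 1, each literal involves its own coordinate of $w_j$. Averaging over that coordinate gives each value of $t$ probability $1/N$, whether the literal is required to be true or false.

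A dormant state survives with probability $\alpha$. Averaged over its correct action, a live state survives with probability
$$\frac1N+\frac{N-1}N\cdot\frac1{N-1}=\alpha.$$
The correct actions are independent across episodes, so the induction is complete.

**Good transcripts are likely.** Run the reference experiment with an independent uniform $\xi$, and put $t_j=N^\ell b_j$. The expected number of visits to the special cluster at level $j$ is at most $nb_j/d\le10^{-4}2^{-\ell}t_j$. So, except with probability $10^{-4}$, every level has at most $t_j$ such visits.

For $j\le\ell$, the first $t_j$ special states repeat a variable with probability at most
$$\frac{(t_jNk)^2}{D_j}=N^{-\ell-2}.$$
The sum of these probabilities over $j$ is less than $0.01$.

The expected number of episodes reaching the last level is $n\alpha^\ell\le10^{-4}d$. It exceeds $d/100$ with probability at most $0.01$. Draw the final edges in advance from two independent lists: $t_{\ell+1}$ edges for the special cluster, and $\lfloor d/100\rfloor$ for the others. Together they have at most $T_0$ edges. By Proposition 5, they violate condition 2 with probability at most $0.01+3t_{\ell+1}^2/D\le0.02$.

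Finally, the output chooses $\xi$ with probability at least $1/2$ for at most two of the $d$ values of $\xi$. Hence, with reference probability at least $0.9$, the transcript is good and the output does not have this property. The same holds in the capped experiment, so the learner fails in the true experiment with probability at least $0.89$.

For the last assertion of the theorem, fix $\ell>C$ and let $N\to\infty$. Then $H$ is constant and $\ln d=O(\ln N)$. □

## Appendix B. Proof of Theorem 17

Put $\epsilon'=\epsilon/15$ and $n=\lceil11d\iota/\epsilon'^2\rceil$. The algorithm has four steps.

1. Pull $n$ independent arms $z_i\sim\lambda^*$, and observe their rewards $r_i$ and contexts $s_i$.
2. Using resets, apply Proposition 2 to the at most $nN$ features $\phi(s_i,a)$, with accuracy $\epsilon'$. Let $a_i$ be the action with the largest estimate at $s_i$.
3. Reset to each $s_i$, play $a_i$, and observe a fresh reward $r_i'$. Let $\widehat x$ maximize $\widehat Q(x)=\frac1n\sum_iK(x,z_i)(r_i+r_i')$.
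4. Run COVER on the single arm $\widehat x$ with $\eta=\epsilon^2/(10^4\iota)$. Return $\widehat x$, followed by the resulting rule.

This uses $O(d\iota^2/\epsilon^2)$ episodes.

Let $e_i$ be the suboptimality of $a_i$, truncated at $2\epsilon'$. On the success event of step 2 the truncation has no effect, and

$$\widehat Q(x)=\frac1n\sum_iK(x,z_i)\big(r_i+V^*(s_i)\big)+\frac1n\sum_iK(x,z_i)\zeta_i-\frac1n\sum_iK(x,z_i)e_i,\tag{5}$$

where $\zeta_i$ is the noise in $r_i'$. By Proposition 2, the first term is within $\epsilon'$ of $Q^*(x)$.

Call a context *live* if its actions do not all have the same mean reward. Then $e_i=0$ unless $s_i$ is live. For a live $s$, comparing two policies that differ only at $s$ shows that $P_x(s)$ is linear in $x$. Let $\bar P=\mathrm E_{z\sim\lambda^*}P_z$. If $s$ is live and $\bar P(s)>0$, Bayes' rule and (3) give

$$\mathrm E[K(x,z_i)\mid s_i=s]=\frac{P_x(s)}{\bar P(s)}\in[0,d].\tag{6}$$

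Let $\omega_x(s)$ be this quantity on such contexts and zero elsewhere. Its mean under $\bar P$ is at most one. By (3) and the multiplicative Chernoff bound, each of the inequalities

$$\frac1n\sum_i\omega_x(s_i)\le2,\qquad\frac1n\sum_iK(x,z_i)^2\le2d,\qquad\frac1n\sum_i\mathrm E[K(x,z_i)^2\mid s_i]\le2d$$

fails with probability at most $e^{-n/(3d)}$. Given the second inequality, Hoeffding's inequality bounds the middle term of (5) by $\epsilon'$, except with probability $2e^{-\iota}$.

For the last term, condition on the contexts and on all data from step 2. That step uses the contexts but not the arms that produced them. So the $e_i$ are now fixed, while the $z_i$ are independent and have their conditional laws given $s_i$.

By (6) and the first inequality, $\frac1n\sum_iK(x,z_i)e_i$ has conditional mean in $[0,4\epsilon']$. Its summands are at most $2\epsilon'd$ in absolute value. By the third inequality, their conditional variances sum to at most $8\epsilon'^2dn$. Bernstein's inequality bounds the deviation from the mean by $\epsilon'$, except with probability $2e^{-n/(19d)}\le2e^{-\iota}$.

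A union bound gives $|\widehat Q(x)-Q^*(x)|\le7\epsilon'$ for all arms. Thus choosing $\widehat x$ loses at most $14\epsilon'$. By Lemma 12, step 4 loses at most $4\sqrt{\iota\eta}+2\eta\le\epsilon'$ more. □

## Appendix C. Proof of Proposition 18

Run COVER with $\eta=\epsilon^2/(10^4\iota)$, choosing its distributions as follows. Initially every arm is *active*, and each $\mu_i$ is uniform on the currently active arms.

After the block for $\mu_i$ passes, estimate $\mathrm E_x\sqrt{U_\Lambda(s)}$ within $\sqrt\eta$ for all arms, using separate episodes. In a linear MDP this quantity is linear in $x$, so Proposition 2 applies, at a cost of $O(d\iota^2/\epsilon^2)$ episodes. Deactivate every arm whose estimate is at most $3\sqrt\eta$. No second-step rewards are used in these choices.

The proof of Lemma 12(i) also applies to the matrix $\Lambda$ at the end of the passing block. So at least three quarters of the active arms have $\mathrm E_xU_\Lambda\le4\eta$, and they are deactivated. The procedure therefore ends after at most $1+\log_4N\le\iota$ rounds.

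A deactivated arm satisfies $\mathrm E_x\sqrt{U_\Lambda}\le4\sqrt\eta$ from then on, since uncertainty only decreases. By Lemma 12(ii), every arm has
$$\mathrm E_x\Delta\le16\sqrt{\iota\eta}+2\eta\le\epsilon/2.$$
Step 3 of Algorithm 2 now returns an $\epsilon$-optimal policy. The total number of episodes is $O(d\iota^3/\epsilon^2)$. □
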